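# A Short Proof of the Chen–Sim–Sun–Zhang Bound for Deflected Linear Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflected linear decision rules lead to objective functions that contain the expected negative part of an affine function of the uncertain data. Chen, Sim, Sun and Zhang bound this expectation by a second order cone program when the data have zero mean, known covariance, and support in a possibly unbounded box. Their bound is at least as strong as Scarf's mean–variance bound, and it is exact when the affine function keeps one sign on the box. We give a short proof of this theorem under the original assumptions. Once the bound is expressed through absolute values, its validity is one triangle inequality followed by the Cauchy–Schwarz inequality, and its two exactness claims become a single claim. No earlier moment bound or duality theorem is needed. The same representation yields short proofs of the comparisons between linear, deflected and segregated decision rules.

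## 1 Introduction

Bounds on expected shortfall under partial distributional information go back at least to Scarf's study of the newsvendor problem [10]. For a random variable $\tilde r$ with mean $\mu$ and variance $\sigma^2$, Scarf's bound reads
$$E(\tilde r^-)\le \tfrac12\Big(-\mu+\sqrt{\mu^2+\sigma^2}\Big).$$
Gallego and Moon [5] derive it by passing to $|\tilde r|$ and applying the Cauchy–Schwarz inequality. Surveys of the many later moment bounds can be found in Kuhn, Shafiee and Wiesemann [7] and Maggioni and Spinelli [8].

Such bounds are needed when one refines the linear decision rules of Ben-Tal et al. [1]. Chen, Sim, Sun and Zhang [4] allow a linear rule to violate some sign constraints and charge for the expected violation. Their main result, Theorem 1 of [4], controls this charge by a strengthening of Scarf's bound that accounts for the support. Their proof perturbs the affine function twice, converts from negative parts to positive parts and back, and then invokes Scarf's bound. Exactness is verified separately for the two signs.

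Related work takes a modular route; see Chen and Sim [2], Chen, Sim, Sun and Teo [3], Goh and Sim [6], and Natarajan, Sim and Uichanco [9]. One proves a separate bound for each kind of information, splits the affine function into pieces, and combines the bounds by subadditivity. This is the simplest earlier approach we know. To obtain the theorem of [4] from it, one needs Scarf's bound, the support bounds, the combination step, and a translation of the combined bound into the conic program of [4].

We show that the theorem can be proved directly, with none of these intermediate results. For an affine function $Y$, and functions $a,b$ that are nonnegative on the support, the bound amounts to
$$E|Y|\le E(a+b)+\sqrt{E\big((Y-a+b)^2\big)}.$$
The support information thus costs just one triangle inequality beyond the proof of Scarf's bound itself. This form is also symmetric in $Y$ and $-Y$, so exactness needs only one check, in which the square root is that of a constant.

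The ingredients are not new. The functions $a$ and $b$ and the multipliers that give exactness come from [4]. Splitting $Y$ into pieces is the idea behind [2, 3, 6, 9], and the use of absolute values and Cauchy–Schwarz is taken from [5]. Our contribution is the symmetric form of the conic program, identity (4) below, and the shorter proofs it permits.

Section 2 fixes the model. Section 3 proves the bound and then applies it to decision rules, and Section 4 concludes. The main proof, in Section 3.1, uses only the first paragraph of Section 2.

**Notations** A tilde marks a random quantity and a prime denotes transposition. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, componentwise for vectors. For a function $F$ of the random vector $\tilde z$, we abbreviate $E(F(\tilde z))$ to $E(F)$ and set $\|F\|=\sqrt{E(F^2)}$. The Euclidean norm is $\|\cdot\|_2$.

## 2 A Two-Stage Model

Throughout, $\tilde z\in\mathbb R^N$ has zero mean, covariance matrix $\Sigma$, and support in the box $\mathcal W=[-\underline z,\bar z]$. The matrix $\Sigma$ may be singular, and components of $\underline z$ and $\bar z$ may be infinite. As usual, a multiplier attached to an infinite bound is fixed at zero and its term is omitted.

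The stochastic program of [4] is
$$
\begin{aligned}
Z_{STOC}=\inf\ \ & c'x+E(f'w(\tilde z))\\
\text{s.t.}\ \ & T(\tilde z)x+Ww(\tilde z)=q(\tilde z),\\
& w_i(\tilde z)\ge0\quad \forall i\in I,\qquad x\in X.
\end{aligned}\tag{1}
$$
Here $X$ is a polyhedron, $T$ and $q$ are affine, the recourse rule $w$ is measurable, and the constraints hold almost surely.

The unit price of repairing the $i$th sign constraint is
$$\bar f_i=\inf\{f'p:\ Wp=0,\ p_i=1,\ p_j\ge0\ \ \forall j\in I\}.\tag{2}$$
Let $I_1$ be the set of $i\in I$ for which (2) is feasible, and let $I_2=I\setminus I_1$. The deflected models are defined when $\bar f_i$ is finite for each $i\in I_1$. We assume this whenever we discuss them, and write $\bar p^i$ for an optimal solution of (2). If $Z_{STOC}$ is finite, then in fact $\bar f_i\ge0$, because adding a positive multiple of a feasible $p$ to a feasible rule preserves feasibility.

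## 3 Bounds and Decision Rules

### 3.1 Bound on the expected negative part

For an affine function $Y(z)=y_0+y'z$, define
$$
\begin{aligned}
h(Y)=\inf_{s,t,u,v\ge0}\ \frac12\Big(&-y_0+(s+u)'\bar z+(t+v)'\underline z\\
&+\sqrt{\big(-y_0+(s-u)'\bar z+(t-v)'\underline z\big)^2+\|\Sigma^{1/2}(-y-s+t+u-v)\|_2^2}\ \Big).
\end{aligned}\tag{3}
$$
This is the function $h(y_0,y)$ of [4].

**Theorem 1** (Chen, Sim, Sun and Zhang [4]) *Let $\tilde z$ have zero mean, covariance matrix $\Sigma$ and support in $\mathcal W$, and let $Y(z)=y_0+y'z$.*

*(a) $E(Y^-)\le h(Y)$.*

*(b) $h(Y)\le\frac12\Big(-y_0+\sqrt{y_0^2+\|\Sigma^{1/2}y\|_2^2}\Big)$.*

*(c) If $Y\ge0$ on $\mathcal W$, then $E(Y^-)=h(Y)=0$. If $Y\le0$ on $\mathcal W$, then $E(Y^-)=h(Y)=-y_0$.*

**Proof :** The multipliers in (3) define two functions that are nonnegative on $\mathcal W$,
$$a(z)=s'(\bar z-z)+t'(\underline z+z),\qquad b(z)=u'(\bar z-z)+v'(\underline z+z).$$
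We call functions of this form *slack functions*. The radicand in (3) is the squared mean plus the variance of $a-b-Y$. Hence
$$y_0+2h(Y)=\inf_{a,\,b\ \text{slack}}\big\{E(a+b)+\|Y-a+b\|\big\}.\tag{4}$$
Since $y_0+2E(Y^-)=E|Y|$, comparing $h(Y)$ with $E(Y^-)$ is the same as comparing this infimum with $E|Y|$.

(a) By the triangle and Cauchy–Schwarz inequalities,
$$E|Y|\le E\big(a+b+|Y-a+b|\big)\le E(a+b)+\|Y-a+b\|.\tag{5}$$

(b) Take $a=b=0$.

(c) The stated values of $E(Y^-)$ are immediate, so it suffices to achieve equality in (5). Replacing $Y$ by $-Y$ only exchanges the roles of $a$ and $b$, so assume $Y\ge0$ on $\mathcal W$. Then $Y$ attains its minimum $m\ge0$ over $\mathcal W$ by taking $z_k=-\underline z_k$ where $y_k>0$ and $z_k=\bar z_k$ where $y_k<0$. These endpoints are finite because $Y$ is bounded below. Thus
$$Y(z)-m=(y^-)'(\bar z-z)+(y^+)'(\underline z+z)$$
is a slack function. With $a=Y-m$ and $b=0$, the right side of (5) is $E(Y-m)+m=E|Y|$. ∎

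**Remark :** In [4], the infimum in (3) is written as a minimum. The proof above does not use attainment, but (4) shows that it holds. The pairs $(E(a+b),\,a(\tilde z)-b(\tilde z))$ form a finitely generated, hence closed, cone in a finite dimensional subspace of $\mathbb R\times L^2$. Their first coordinate is nonnegative, so the continuous objective in (4) has compact sublevel sets on this cone.

### 3.2 Deflected rules

We next recover the consequences drawn in [4]. Let $\mathcal A$ be the set of pairs $(x,r)$ such that $x\in X$, the map $r$ is affine, and $T(z)x+Wr(z)=q(z)$ for every $z\in\mathbb R^N$. The linear and deflected approximations of (1) are
$$Z_{LDR}=\inf\big\{c'x+f'r(0):\ (x,r)\in\mathcal A,\ \ r_i\ge0\text{ on }\mathcal W\ \ \forall i\in I\big\}\tag{6}$$
and
$$
\begin{aligned}
\bar Z_{DLDR}=\inf\ \ & c'x+f'r(0)+\sum_{i\in I_1}\bar f_ig_i\\
\text{s.t.}\ \ & (x,r)\in\mathcal A,\\
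& r_i\ge0\text{ on }\mathcal W\quad\forall i\in I_2,\\
& g_i\ge h(r_i)\quad\forall i\in I_1.
\end{aligned}\tag{7}
$$
The following deduction is that of [4], and we include it for completeness.

**Theorem 2** ([4]) *We have $\bar Z_{DLDR}\le Z_{LDR}$. If $\bar f_i\ge0$ for all $i\in I_1$, then also $Z_{STOC}\le\bar Z_{DLDR}$.*

**Proof :** By Theorem 1(c), a feasible solution of (6), together with $g=0$, is feasible in (7) at the same cost.

For the second claim, let $(x,r,g)$ be feasible in (7) and put $w=r+\sum_{i\in I_1}r_i^-\bar p^i$. Then $Ww=Wr$. On $\mathcal W$ we have $w_j\ge r_j+r_j^-\ge0$ for $j\in I_1$, and $w_j\ge r_j\ge0$ for $j\in I_2$. So $(x,w)$ is feasible in (1), with cost
$$c'x+f'r(0)+\sum_{i\in I_1}\bar f_iE(r_i^-).$$
Theorem 1(a) gives $E(r_i^-)\le g_i$, and the claim follows. ∎

**A newsvendor illustration**

Inequality (5) is also convenient for calculations by hand. Let the demand $D=\mu+\tilde z$ be nonnegative, with mean $\mu>0$ and variance $\sigma^2$, and put $M=\mu^2+\sigma^2$. For an order quantity $0\le x\le M/(2\mu)$, take
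$$Y=D-x,\qquad \lambda=2x\mu/M\le1,\qquad a=(1-\lambda)D,\qquad b=0.$$
Then $\|Y-a\|^2=\lambda^2M-2\lambda x\mu+x^2=x^2$, so (5) gives $E|D-x|\le(1-\lambda)\mu+x$. The expected leftover stock therefore satisfies
$$E\big((x-D)^+\big)\le\frac{x\sigma^2}{\mu^2+\sigma^2}.$$
This is Scarf's refinement [10] for small orders and nonnegative demand. Equality holds when $D=0$ with probability $\sigma^2/M$ and $D=M/\mu$ otherwise.

### 3.3 Segregated rules

Let $\hat z=E(\tilde z^+)=E(\tilde z^-)$, and define
$$\tilde z^1=\tilde z^+-\hat z,\qquad \tilde z^2=\hat z-\tilde z^-.$$
Then $\tilde z=\tilde z^1+\tilde z^2$. The vector $(\tilde z^1,\tilde z^2)$ has zero mean, finite covariance, and support in the box
$$\hat{\mathcal W}=[-\hat z,\ \bar z-\hat z]\times[\hat z-\underline z,\ \hat z].$$
Let $\hat h$ be the bound (3) for this vector and this box. The segregated models of [4] are obtained from (6) and (7) by letting $r$ be affine in $(z^1,z^2)$, evaluating $T$ and $q$ at $z^1+z^2$, and replacing $\mathcal W$ and $h$ by $\hat{\mathcal W}$ and $\hat h$. Their values are denoted by $Z_{SLDR}$ and $\bar Z_{SDLDR}$.

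In [4], the comparison of $\hat h$ with $h$ is made by expanding a conic expression in eight vectors of multipliers. Identity (4) makes this unnecessary.

**Theorem 3** ([4, Theorems 3 and 4]) *We have $Z_{SLDR}\le Z_{LDR}$ and $\bar Z_{SDLDR}\le\bar Z_{DLDR}$.*

**Proof :** Substitute $z=z^1+z^2$ in a feasible solution of (6) or (7). The cost and the equality constraints are preserved. So are the sign constraints, because $z^1+z^2\in\mathcal W$ whenever $(z^1,z^2)\in\hat{\mathcal W}$. For the finite bounds, we have
$$\bar z_k-z_k=(\bar z_k-\hat z_k-z^1_k)+(\hat z_k-z^2_k),\qquad
\underline z_k+z_k=(\hat z_k+z^1_k)+(\underline z_k-\hat z_k+z^2_k).$$
Thus every slack function of $\mathcal W$ becomes a slack function of $\hat{\mathcal W}$ that represents the same random variable. The infimum in (4) cannot increase, so $\hat h(r_i)\le h(r_i)\le g_i$ for all $i\in I_1$. ∎

## 4 Conclusions

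The second order cone bound of [4] has a simple reading. One removes from an affine function two pieces of known sign, pays their exact expected absolute values, and estimates the remainder by its root mean square. Removing nothing gives Scarf's bound. When the function keeps one sign on the box, all but a constant of that sign can be removed, and the bound is exact. Segregating the uncertainties keeps every such decomposition available, so it cannot weaken the bound.
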